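# The Exact Price of Exploration in Convex Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner who follows one trajectory of length $T$ in an unknown communicating Markov decision process (MDP) and pays a convex function of the visit frequencies. The leading example is active exploration, where the mean of every state must be estimated under unknown variances. The known regret bounds decay as $T^{-1/3}$ for this example and as $T^{-1/2}$ for known smooth objectives. For objectives that are the sum of a linear term and a smooth, strictly curved function of features, we prove that the optimal regret on every instance is $(K+o(1))\log T/T$, and we identify $K$. First, we show that a rough guess of the optimal allocation can be refined at lower-order cost, with no exploration. Second, we determine the exact cost of verifying such a guess, with matching upper and lower bounds. Third, we give $K$ in closed form for ergodic MDPs.

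## 1 Introduction

We study how to allocate samples across groups when the groups are the states of an MDP. A mobile sensor, for instance, cannot choose its next site freely. It chooses an action, and unknown dynamics decide where it goes. Its total estimation error is a convex function of how often it visits each site. Maximum-entropy exploration and multi-objective reinforcement learning have the same form, and such problems are called convex MDPs.

When groups can be sampled directly, Wei, Zhong and Li (2025) observe that exploration is unnecessary. The optimal allocation gives every group a constant share of the budget. A learner can therefore spend $\Theta(T)$ samples on a lower bound for that allocation, waste none of them, and complete the allocation with accurate plug-in estimates. In an MDP this reasoning applies only to the actions that the optimum uses. We show that it removes the leading-order cost of learning on those actions, and we compute the exact cost of ruling out the others.

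**Literature Review.** Tarbouriech and Lazaric (2019) introduced active exploration in MDPs. For known, ergodic and reversible dynamics they proved regret $\tilde O(T^{-1/3})$. They asked whether this rate is intrinsic, and conjectured that their guarantee carries over to unknown dynamics. Tarbouriech et al. (2020) and Gu, Mitra and Javidi (2026) extend their Frank–Wolfe scheme to model estimation. Cheung (2019) obtained $\tilde O(T^{-1/2})$ for known smooth objectives in unknown communicating MDPs. For linear objectives, exact instance-dependent constants are known (Lai and Robbins 1985; Burnetas and Katehakis 1997; Boone and Maillard 2025a,b). We know of no counterpart for convex MDPs. Appendix A discusses further work and the origins of our techniques.

**Contributions.** First, we give an exploration-free algorithm that turns a rough allocation into regret $(\log\log T)^{O(1)}/T$. Second, we prove that the optimal regret without prior knowledge is $(K+o(1))\log T/T$ in every communicating MDP, with no assumption of ergodicity or of a unique optimal policy. Third, we derive a closed form for $K$ in the ergodic case. This answers the question of Tarbouriech and Lazaric, in expectation and down to the leading constant, for every instance with positive variances and unknown dynamics.

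## 2 Problem Setup

Let $\mathcal S$ and $\mathcal A$ be finite sets of $S$ states and $A$ actions, and write $z=(s,a)$ for a pair. Each row $P_z$ of the unknown kernel belongs to a known set $\mathcal Q_z$ of distributions, by default all of them. Put $\mathcal Q=\prod_z\mathcal Q_z$. We assume $P$ is *communicating*, which means that uniformly random actions induce an irreducible chain.

There is a known, possibly empty, set $\mathcal S_0$ of target states. Each visit to $s\in\mathcal S_0$ reveals an independent draw from an unknown law $\nu_s$ with a parameter $\theta_s>0$, such as its variance. An *instance* is a pair $(P,\nu)$.

For a vector $\lambda$ indexed by pairs and a kernel $Q$, define
$$\eta_s(\lambda)=\sum_a\lambda_{s,a},\qquad B_Q\lambda=\eta(\lambda)-\sum_z\lambda_zQ_z,\qquad m(\lambda)=\min\Big\{1,\min_{s\in\mathcal S_0}\eta_s(\lambda)\Big\}.$$
Thus $(B_Q^\top h)_z=h(s)-Q_zh$. The set $\Lambda(Q)$ of *flows* consists of the probability vectors with $B_Q\lambda=0$. Let $u\in\Lambda(P)$ be the flow of the uniform policy. All its entries are positive.

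**Assumption 2.1.** The loss is $F_\theta(\lambda)=f_\theta(\Phi\lambda)+\langle b,\lambda\rangle$, where $f$, $\Phi$ and $b$ are known. The vector $y=\Phi\lambda$ lists $\eta_s(\lambda)$ for $s\in\mathcal S_0$, followed by any other linear features.

(a) Wherever $\theta>0$ and $y_s>0$ for $s\in\mathcal S_0$, the function $f$ is $C^2$ in $(\theta,y)$ with positive definite Hessian in $y$. For some $p\ge0$, $f$ and its first two derivatives are $O(m^{-p})$, locally uniformly in $\theta$ and uniformly over bounded $y$.

(b) For every $\theta$ and every communicating $Q\in\mathcal Q$, $F_\theta$ attains its minimum over $\{\lambda\in\Lambda(Q):m(\lambda)>0\}$.

(c) From $n\ge2$ draws, a known estimator $\hat\theta_s>0$ satisfies $\mathbb P(|\hat\theta_s-\theta_s|>Cx/\sqrt n)\le Ce^{-x}$ for all $x\ge1$. The constant $C$ need not be known.

The assumption covers the following problems.

- *Active exploration* has $F_\theta=\sum_{s\in\mathcal S_0}\theta_s/\eta_s$, where $\theta_s$ is the variance of a $\sigma$-subgaussian law. By Section 2.1 of Wei et al. (2025), the error of the sample variance exceeds $8\sigma^2\sqrt{x/(n-1)}+6\sigma^2x/n$ with probability at most $2e^{-x}$. Its maximum with $1/n$ therefore satisfies (c).
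- *Maximum-entropy exploration* (Hazan et al. 2019) has $\mathcal S_0=\mathcal S$ and $F=\sum_s\eta_s\log\eta_s$. Part (b) holds because the slope at zero is $-\infty$.
- *Multi-objective control* has $\mathcal S_0=\emptyset$. Random outcomes with finitely many values can be recorded in intermediate states, provided each recorded combination can occur. The sets $\mathcal Q_z$ express this layering.

The horizon $T$ is known. Let $N_z$ count the plays of $z$, and put $\omega_T=(N+\mathbf 1/A)/T$, so that every state count starts at one. With $F^*$ the minimum in (b) for $Q=P$, the regret is
$$R_T=\mathbb E[F_\theta(\omega_T)]-F^*.$$

We write the centered gradient as
$$r(\theta,\lambda)=\nabla F_\theta(\lambda)-\langle\nabla F_\theta(\lambda),\lambda\rangle\mathbf 1 .$$

**Proposition 2.2.** All optimal flows $\lambda^*$ share the same $y^*=\Phi\lambda^*$ and $r=r(\theta,\lambda^*)$, and $\langle r,\lambda\rangle\ge0$ on $\Lambda(P)$. Let $Z_0$ be the union of the supports of the flows with $\langle r,\lambda\rangle=0$. There is $h^*$ such that $\Delta=r-B_P^\top h^*$ is zero on $Z_0$ and positive elsewhere. Put
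$$G(\lambda)=f_\theta(\Phi\lambda)-f_\theta(y^*)-\langle\nabla f_\theta(y^*),\Phi\lambda-y^*\rangle\ge0.$$
Every algorithm satisfies
$$T R_T=\mathbb E\langle\Delta,N\rangle+T\,\mathbb E[G(\omega_T)]+O(1).\tag{1}$$

We call the pairs in $Z_0$ *free*. They include the support of every optimal flow. The first term of (1) charges for the other pairs, and the second charges for wrong proportions. A confidence bonus that shifts the features by $\sqrt{\log T/T}$ adds order $\log T$ to the second term. To attain the exact constant, we therefore set the proportions without bonuses.

### 2.1 Count concentration

Throughout,
$$\ell=\log T,\qquad \alpha=1/\log\ell,\qquad \varepsilon=\ell^{-1/8},\qquad \gamma=\ell^{-1/16}.$$
Constants $C$ may depend on the instance, but not on $T$, $x$ or the history. We write $\psi$ for any quantity of the form $C\alpha^{-C}$, so $\psi=o(\ell^a)$ for every $a>0$. Statements hold for all sufficiently large $T$. We omit rounding, which changes counts by $O(1)$. Unmarked norms are $\ell_1$ norms.

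For a probability vector $\lambda$, let $\pi_\lambda(a|s)=\lambda_{s,a}/\eta_s(\lambda)$, taken to be uniform if $\eta_s(\lambda)=0$. The procedure $\mathrm{Follow}(\lambda,n)$ divides $n$ steps into blocks of lengths $n\eta_s(\lambda)$. In block $s$ it plays uniformly until it reaches $s$, and then plays $\pi_\lambda$ until the block ends.

The *estimates from a run* of $n$ steps use the first $\lfloor\alpha n/2\rfloor$ transitions from each pair in that run, and the same number of draws from each target state. A row is estimated by its empirical distribution. An estimate is *missing* if the run has too few samples for it.

**Lemma 2.3.** Let the nonzero entries of $\lambda$ be at least $\alpha^3$, and let $n\ge\sqrt\ell$ and $x\ge1$. Let $N'$ be the counts of $\mathrm{Follow}(\lambda,n)$. Given the past, the following hold with probability at least $1-Ce^{-x}$.

1. $\|N'-n\lambda\|\le\psi\,(n\|B_P\lambda\|+x\sqrt n)$ and $\|B_PN'\|\le Cx\sqrt n$.
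2. Every estimate that is not missing has error at most $\psi x/\sqrt n$.
3. If some flow in $\Lambda(P)$ has the same support as $\lambda$, at most $Cx$ plays fall outside that support.

## 3 Exploration-free Algorithm

We begin with a learner who already holds a rough allocation $\hat\lambda$. Section 4 removes this requirement.

**Definition 3.1.** A probability vector $\hat\lambda$ is *regular* if $m(\hat\lambda)>0$ and its nonzero entries are at least $\alpha$. It is *safe* if also $\|B_P\hat\lambda\|\le2\gamma$. It is *good* if it is safe and lies within $\sqrt\gamma$ of an optimal flow with the same support.

For a set $Z$ of pairs, we measure the violation of the optimality equations by
$$\rho_Z(\lambda,h;Q,\vartheta)=\|B_Q\lambda\|+\max_{z\in Z}\big|\big(r(\vartheta,\lambda)-B_Q^\top h\big)_z\big|.$$
For $\lambda$ supported in $Z$, this involves only the rows of $Q$ in $Z$.

> **Algorithm 1: Exploration-free allocation**
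>
> **Input:** a regular $\hat\lambda$ with support $Z$, and the number $2n$ of remaining steps.
>
> **Phase 1: Collect samples that the optimum needs.** Run $\mathrm{Follow}(\hat\lambda,n)$. Let $(\check P,\check\theta)$ be its estimates and $\lambda^1$ the empirical distribution of its plays in $Z$.
>
> **Phase 2: Complete the allocation.** Minimize
> $$\rho_Z\big(\tfrac12(\lambda^1+\lambda^2),h;\check P,\check\theta\big)$$
> over $\|h\|_\infty\le1/\alpha$ and over probability vectors $\lambda^2$ on $Z$ with entries at least $\alpha/2$. If a needed estimate is missing, take $\lambda^2=\hat\lambda$. Run $\mathrm{Follow}(\lambda^2,n)$.

This is the design of Wei et al. (2025), applied to flows. If $\hat\lambda$ is good, then $\hat\lambda/2$ lies below an optimal flow in every coordinate. The first half of the budget is thus part of an optimal allocation, and the second half can correct its error.

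### 3.1 Analysis of Algorithm 1

**Lemma 3.2.** Suppose $Z$ contains the support of an optimal flow. Let $\lambda$ be a probability vector on $Z$ with $m(\lambda)\ge\alpha/4$. For every $h$, some optimal flow $\lambda^*$ supported in $Z$ satisfies
$$\|\lambda-\lambda^*\|\le\psi\,\rho_Z(\lambda,h;P,\theta).$$

**Theorem 3.3.** Suppose Algorithm 1 starts after at most $4\ell^4$ steps, and let $N^+$ count its plays. Given the past, $\mathbb E\langle\Delta,N^+\rangle+T\,\mathbb E[G(\omega_T)]$ is at most $\psi$ if $\hat\lambda$ is good, and at most $\psi T$ if $\hat\lambda$ is safe.

Since $\psi=o(\log T)$, learning the variances and the transitions in use costs nothing at leading order. The second bound limits the damage from a wrong guess.

## 4 General Case

Without prior knowledge, the learner must rule out the kernels that agree with $P$ on the free pairs but admit a better allocation:
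$$\mathrm{Alt}=\big\{Q\in\mathcal Q:\ Q_z=P_z\text{ on }Z_0,\ \ P_z\ll Q_z\text{ for all }z,\ \ \langle r,\lambda\rangle<0\text{ for some }\lambda\in\Lambda(Q)\big\}.$$
Define
$$K=\inf\Big\{\langle r,\mu\rangle:\ \mu\ge0,\ \ B_P\mu=0,\ \ \sum_z\mu_z\mathrm{KL}(P_z,Q_z)\ge1\text{ for all }Q\in\mathrm{Alt}\Big\}.\tag{2}$$
Here $\mu_z\log T$ is the number of exploratory plays of $z$. The constraint $B_P\mu=0$ says that these plays must fit into a trajectory.

**Proposition 4.1.** The constant $K$ is finite. It is zero if and only if $\mathrm{Alt}$ is empty.

An algorithm, which may depend on $T$, is *consistent* if $TR_T=O(T^a)$ for every $a>0$ on every instance.

**Theorem 4.2.** Every consistent algorithm satisfies $\liminf_{T\to\infty} TR_T/\log T\ge K$ on every instance.

To match this bound we guess an allocation and then verify it. A *candidate* for estimates $(\hat P,\hat\theta)$ is a regular $\hat\lambda$, with support $Z$, such that some $h$ with $\|h\|_\infty\le1/\alpha$ satisfies
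$$\rho_Z(\hat\lambda,h;\hat P,\hat\theta)\le\gamma,\qquad r(\hat\theta,\hat\lambda)-B_{\hat P}^\top h\ge-\gamma\mathbf 1.\tag{3}$$

> **Algorithm 2: Verified allocation**
>
> **Phase 1: Guess.** Play uniformly for $\sqrt\ell$ steps and form estimates $(\hat P,\hat\theta)$. Pick a candidate $\hat\lambda$, with support $Z$. Put $\hat r=r(\hat\theta,\hat\lambda)$ and
> $$\widehat{\mathrm{Alt}}=\{Q\in\mathcal Q:\ \langle\hat r,\lambda\rangle\le-\alpha^{1/4}\text{ for some }\lambda\in\Lambda(Q)\}.$$
>
> **Phase 2: Check the pairs in use.** Run $\mathrm{Follow}(\hat\lambda,\ell^4)$. Require that its estimates of each $\theta_s$ and each $P_z$, $z\in Z$, exist and lie within $2\varepsilon$ of those from Phase 1.
>
> **Phase 3: Test the alternatives.** Let $\hat\mu$ minimize $\langle\hat r,\mu\rangle$ subject to
> $$\alpha\le\mu_z\le1/\alpha,\qquad\|B_{\hat P}\mu\|\le\gamma,\qquad\sum_z\mu_z\mathrm{KL}(\hat P_z,Q_z)\ge1+\alpha\quad\forall Q\in\widehat{\mathrm{Alt}}.\tag{4}$$
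> Run $\mathrm{Follow}(\hat\mu/\|\hat\mu\|,\ell\|\hat\mu\|)$. Let $N'$ be its counts and $\tilde P$ the empirical kernel of all its transitions. Require
> $$\sum_zN'_z\mathrm{KL}(\tilde P_z,Q_z)\ge(1+\alpha/2)\ell\quad\forall Q\in\widehat{\mathrm{Alt}}.\tag{5}$$
>
> **Recovery.** Enter this step only if an object above does not exist or a requirement fails. Play uniformly for $\ell^4$ steps, and replace $\hat\lambda$ by a candidate for the new estimates. If there is none, play uniformly until time $T$.
>
> **Phase 4: Commit.** Run Algorithm 1 with input $\hat\lambda$.

**Theorem 4.3.** On every instance, Algorithm 2 satisfies
$$R_T=(K+o(1))\,\frac{\log T}{T}.$$

We make two remarks. First, Phase 2 is much longer than $\log T$, but after a correct guess it uses only free pairs, apart from a bounded expected amount of travel. The entire leading term comes from Phase 3.

Second, (2) has the form of the constant of Boone and Maillard (2025a) for the linear cost $r$. The theorem does not follow by running their method on $r$. That cost is unknown, and minimizing it leaves the proportions among tied actions uncontrolled. Algorithm 1 shows that these two difficulties add nothing to the constant.

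## 5 Ergodic Case

Define
$$\kappa_z=\inf\{\mathrm{KL}(P_z,q):\ q\in\mathcal Q_z,\ \ (P_z-q)h^*>\Delta_z\},$$
with $\inf\emptyset=\infty$ and $1/\infty=0$.

**Theorem 5.1.** Suppose every state has a free action and the uniform policy over the free actions is irreducible. This holds in particular if $P$ is ergodic. Then
$$K=\sum_{z\notin Z_0}\frac{\Delta_z}{\kappa_z}.$$

For example, take active exploration with two states and unrestricted rows. Let action $a$ lead to state 1 with probability $p_a\in(0,1)$ from either state. Suppose $p_*=\max_ap_a$ is below the unconstrained optimal share $\sqrt{\theta_1}/(\sqrt{\theta_1}+\sqrt{\theta_2})$. Then $y^*=(p_*,1-p_*)$, and we may take $h^*=\nabla f_\theta(y^*)$. With $\mathrm{kl}$ the Bernoulli divergence, this gives
$$K=2\Big(\frac{\theta_1}{p_*^2}-\frac{\theta_2}{(1-p_*)^2}\Big)\sum_{a:\,p_a<p_*}\frac{p_*-p_a}{\mathrm{kl}(p_a,p_*)}.$$

By contrast, multi-group mean estimation is the MDP in which action $a$ leads directly to state $a$. There the unconstrained optimum is feasible, so $r=0$, every pair is free, and $K=0$.

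## 6 Conclusion and Discussions

We determined the asymptotically optimal regret for active exploration, and for a broad class of convex objectives, in unknown communicating MDPs. Exploration has zero leading-order cost exactly when $\mathrm{Alt}$ is empty. Otherwise its cost is given by (2).

The result has limits. It concerns the expected frequency-based loss on a fixed instance, and it is not uniform over instances. Our algorithm uses the horizon, and we do not claim that it is computationally efficient. Smoothness cannot simply be dropped: for a fair-coin chain and the loss $|\eta_1-1/2|$, every algorithm has regret of order $T^{-1/2}$. Useful finite-time bounds and an anytime algorithm remain open.

## Appendix A Related Work

**Convex objectives.** Agrawal and Devanur (2014) introduced bandits with concave rewards. Berthet and Perchet (2017) proved $\tilde O(1/T)$ rates for bandits with a well-separated optimal vertex, or with a strongly convex loss and an interior optimum. They do not treat dynamics or identify an optimal constant. Mutný, Janik and Krause (2023) study experimental design over repeated episodes with known dynamics.

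**Asymptotic optimality.** Programs such as (2) go back to Graves and Lai (1997). The version with a flow constraint for communicating MDPs is due to Boone and Maillard (2025a). Our lower bound adapts this standard change-of-measure argument. The pattern of a short guess, a test and a recovery step appears in Lattimore and Szepesvári (2017) and Dong and Ma (2023). Sampling the apparent optimum at length before testing its rivals appears in Jin et al. (2021).

## Appendix B Proof of Section 2

We use two facts about linear systems.

- *Hoffman (1952).* For a fixed feasible system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the total violation of the constraints.
- *Goldman and Tucker (1956).* Suppose $\langle r,\mu\rangle\ge0$ whenever $\mu\ge0$ and $B\mu=0$. Then there are such a $\mu$ and an $h$ with $\langle r,\mu\rangle=0$, $r-B^\top h\ge0$ and $\mu+r-B^\top h>0$ entrywise.

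The counts $N'$ of any $n$ consecutive steps, numbered $1,\dots,n$, satisfy
$$B_PN'=e_{s_1}-e_{s_{n+1}}+\sum_{t=1}^n(e_{s_{t+1}}-P_{z_t}),$$
where $e_s$ is a unit vector. The sum is a martingale with bounded increments. By Azuma's inequality, for $x\ge1$,
$$\|B_P\mathbb EN'\|\le2,\qquad\mathbb P(\|B_PN'\|>Cx\sqrt n)\le Ce^{-x^2}.\tag{6}$$

### B.1 Proof of Proposition 2.2

If two optimal flows had different features, their midpoint would have smaller loss. So $y^*$ and $\nabla F_\theta(\lambda^*)$ are unique. First-order optimality gives $\langle\nabla F_\theta(\lambda^*),\lambda-\lambda^*\rangle\ge0$ on $\Lambda(P)$. Applying this to two optimal flows in both orders shows that $r$ is unique. It also gives $\langle r,\lambda\rangle\ge0$, with equality at every optimal flow.

Take $h^*$ from the Goldman–Tucker theorem. Then $\Delta\ge0$, and $\Delta_z>0$ off $Z_0$. Since $\langle r,\lambda\rangle=\langle\Delta,\lambda\rangle$ for flows, $\Delta$ vanishes on $Z_0$.

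By the definition of $G$,
$$F_\theta(\lambda)-F^*=\langle\nabla F_\theta(\lambda^*),\lambda-\lambda^*\rangle+G(\lambda).$$
For a probability vector with $m(\lambda)>0$, this reads
$$F_\theta(\lambda)-F^*=\langle\Delta,\lambda\rangle+\langle h^*,B_P\lambda\rangle+G(\lambda).\tag{7}$$
For $\omega_T=N/T+O(1/T)$, it gives the pathwise identity
$$T(F_\theta(\omega_T)-F^*)=\langle\Delta,N\rangle+TG(\omega_T)+\langle h^*,B_PN\rangle+O(1).\tag{8}$$
Taking expectations and using (6) proves (1). ∎

We also record that, for bounded $\lambda$ with $m(\lambda)>0$,
$$\|\Phi\lambda-y^*\|^2/C\le G(\lambda)\le C\,m(\lambda)^{-p}.\tag{9}$$
Indeed, near $y^*$ the function $G$ lies between two positive multiples of $\|\Phi\lambda-y^*\|^2$. Convexity extends the lower bound to bounded sets. The upper bound is Assumption 2.1(a).

By (7) and (9), the optimal flows are exactly the flows with $\Phi\lambda=y^*$ and $\langle\Delta,\lambda\rangle=0$.

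### B.2 Proof of Lemma 2.3

The uniform policy is irreducible, so its hitting times have exponential tails. The total travel time is therefore at most $Cx$, except with probability $Ce^{-x}$. The states of a flow are closed under the actions in its support, which proves item 3.

For item 2, generate the transitions and observations of the run from fresh independent lists, one for each pair and each target state. Apply Hoeffding's inequality and Assumption 2.1(c) to the first $\lfloor\alpha n/2\rfloor$ entries. The second claim of item 1 follows from (6).

For the first claim, let $W$ be the transition matrix of $\pi_\lambda$ and $\Pi$ its Cesàro limit. Choose one state from each recurrent class, and let $\tau\ge0$ be the hitting time of these states. Positive entries of $W$ are at least $\alpha^3/C$, so $\mathbb E_s\tau\le S(C/\alpha^3)^S\le\psi$. Define
$$H(s,\cdot)=\mathbb E_s\sum_{0\le t<\tau}\big(e_{s_t}-\Pi(s_t,\cdot)\big).$$
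Its entries are bounded by $\psi$, and $(I-W)H=I-\Pi$. At a chosen state this identity is the cycle formula for the stationary distribution. Elsewhere it follows by conditioning on the first step.

The row vector $\eta=\eta(\lambda)$ satisfies $\eta(I-W)=B_P\lambda$. Hence
$$\|\eta-\eta\Pi\|\le\psi\|B_P\lambda\|.\tag{10}$$
If a state with $\eta_s>0$ is transient, (10) gives $\alpha^3\le\psi\|B_P\lambda\|$. The claim is then trivial after enlarging $\psi$.

Otherwise, after its travel, block $s$ stays in the recurrent class of $s$. There
$$e_{s_t}-\Pi(s,\cdot)=H(s_t,\cdot)-(WH)(s_t,\cdot).$$
These terms sum to a martingale with increments at most $\psi$, plus a boundary term of size at most $\psi$. By Azuma's inequality, the state counts over all blocks are within $\psi x\sqrt n$ of $n\eta\Pi$, except with probability $Ce^{-x}$.

Outside travel, the count of $(s,a)$ minus $\pi_\lambda(a|s)$ times the count of $s$ is also a martingale with bounded increments. Azuma's inequality and (10) finish the proof. ∎

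## Appendix C Proof of Section 3

By Assumption 2.1(a), $r(\vartheta,\lambda)$ is $\psi$-Lipschitz for $\vartheta$ near $\theta$ and $m(\lambda)\ge\alpha/8$. Suppose that estimates $(Q,\vartheta)$ of $\theta$ and of the rows in $Z$ have error at most $e=o(1)$. For a probability vector $\lambda$ on $Z$ with $m(\lambda)\ge\alpha/4$, and for $\|h\|_\infty\le1/\alpha$, it follows that
$$|\rho_Z(\lambda,h;Q,\vartheta)-\rho_Z(\lambda,h;P,\theta)|\le\psi e.\tag{11}$$

### C.1 Proof of Lemma 3.2

Write $\rho=\rho_Z(\lambda,h;P,\theta)$. There are finitely many sets $Z$, so one Hoffman constant serves them all. Hoffman's bound gives a flow $\lambda^\circ\in\Lambda(P)$ on $Z$ with $\|\lambda^\circ-\lambda\|\le C\rho$. If $C\rho>\alpha/8$, the lemma is trivial. Otherwise $m(\lambda^\circ)\ge\alpha/8$, and
$$\max_{z\in Z}\big|\big(r(\theta,\lambda^\circ)-B_P^\top h\big)_z\big|\le\psi\rho.$$

A second application gives an optimal flow $\lambda^*$ on $Z$ with
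$$\|\lambda^\circ-\lambda^*\|\le C\big(\|\Phi\lambda^\circ-y^*\|+\langle\Delta,\lambda^\circ\rangle\big).$$
Use (7), (9), the bound $\langle\Delta,\lambda^\circ\rangle\le C$, and then convexity:
$$\|\lambda^\circ-\lambda^*\|^2\le C\big(F_\theta(\lambda^\circ)-F^*\big)\le C\langle r(\theta,\lambda^\circ),\lambda^\circ-\lambda^*\rangle.$$
Both vectors are flows on $Z$, so we may subtract $B_P^\top h$ from $r(\theta,\lambda^\circ)$ in the last expression. It is therefore at most $\psi\rho\|\lambda^\circ-\lambda^*\|$. Thus $\|\lambda^\circ-\lambda^*\|\le\psi\rho$, and the triangle inequality concludes. ∎

### C.2 Proof of Theorem 3.3

Suppose $\hat\lambda$ is safe. Lemma 2.3 with $x=\ell^2$ shows that Phase 1 plays each pair in $Z$ at least $\alpha n/2$ times, except with probability $Ce^{-\ell^2}$. Then $m(\omega_T)\ge\alpha/5$, so $G(\omega_T)\le\psi$ by (9). On every path $G(\omega_T)\le CT^p$ and $\langle\Delta,N^+\rangle\le CT$. This proves the second bound.

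Now suppose $\hat\lambda$ is good, and let $\lambda^*$ be the optimal flow of Definition 3.1. Both runs have support $Z$, which is the support of $\lambda^*$, and $\Delta$ vanishes there. Integrating item 3 of Lemma 2.3 gives $\mathbb E\langle\Delta,N^+\rangle\le C$.

Fix $1\le x\le\ell^2$ and put $\delta=x/\sqrt T$. By Lemma 2.3, except with probability $Ce^{-x}$, all needed estimates exist and have error at most $\psi\delta$, and
$$\|\lambda^1-\hat\lambda\|\le\psi\gamma,\qquad\|B_P\lambda^1\|\le C\delta.$$
The vector $2\lambda^*-\lambda^1$ is supported in $Z$, sums to one, and lies within $3\sqrt\gamma<\alpha/2$ of $\hat\lambda$. It is therefore a feasible choice of $\lambda^2$. With $h=h^*$, its residual under $(P,\theta)$ is zero.

Applying (11) twice, the minimizer $(\lambda^2,h)$ and the average $\bar\lambda=(\lambda^1+\lambda^2)/2$ satisfy
$$\rho_Z(\bar\lambda,h;P,\theta)\le\psi\delta.$$
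Lemma 3.2 gives $\|\Phi\bar\lambda-y^*\|\le\psi\delta$. Moreover,
$$\|B_P\lambda^2\|\le2\|B_P\bar\lambda\|+\|B_P\lambda^1\|\le\psi\delta.$$
By Lemma 2.3, the counts of the second run are within $\psi\delta T$ of $n\lambda^2$, except with probability $Ce^{-x}$. Those of the first run are within $Cx$ of $n\lambda^1$, and at most $4\ell^4$ steps came earlier. Hence $\|\omega_T-\bar\lambda\|\le\psi\delta$.

Since $G$ is at most quadratic near $y^*$,
$$\mathbb P\big(TG(\omega_T)>\psi x^2\big)\le Ce^{-x}\qquad(1\le x\le\ell^2).$$
Integration gives $T\,\mathbb E[G(\omega_T)]\le\psi+CT^{p+1}e^{-\ell^2}$, which proves the first bound. ∎

## Appendix D Proof of Section 4

### D.1 Proof of Proposition 4.1

For $\lambda\in\Lambda(Q)$,
$$\langle r,\lambda\rangle=\sum_z\lambda_z\big(\Delta_z-(P_z-Q_z)h^*\big).\tag{12}$$
Hence every $Q\in\mathrm{Alt}$ has a pair $z\notin Z_0$ with $(P_z-Q_z)h^*>\Delta_z$. By Pinsker's inequality, this pair has $\mathrm{KL}(P_z,Q_z)\ge1/C$. A large multiple of $u$ is therefore feasible in (2).

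If $\mathrm{Alt}$ is empty, $\mu=0$ is feasible. Otherwise fix $Q\in\mathrm{Alt}$. Its divergences are finite and vanish on $Z_0$, so every feasible $\mu$ has mass at least $1/C$ off $Z_0$. Thus $\langle r,\mu\rangle=\langle\Delta,\mu\rangle$ is bounded away from zero. ∎

### D.2 Proof of Theorem 4.2

Fix $Q\in\mathrm{Alt}$ and $a\in(0,1)$. Since $P_z\ll Q_z$ for all $z$, the kernel $Q$ is communicating, so $(Q,\nu)$ is an instance. An optimal flow for $P$ is supported in $Z_0$ and thus belongs to $\Lambda(Q)$. It has a descent direction in $\Lambda(Q)$ by the definition of $\mathrm{Alt}$. The optimal value for $Q$ is therefore $F^*-d$ for some $d>0$.

Let $E=\{F_\theta(\omega_T)\ge F^*-d/2\}$. By (8), its complement forces $\langle h^*,B_PN\rangle\le-dT/2+C$. Hence $\mathbb P_P(E^c)\le Ce^{-T/C}$ by (6).

Now write (8) for the instance $(Q,\nu)$, and let $Y\ge0$ be the sum of the first two terms on its right side. Consistency gives $\mathbb E_QY=O(T^a)$. On $E$, either $Y\ge dT/4$ or the third term is at least $dT/4-C$. Markov's inequality and (6) give $\mathbb P_Q(E)=O(T^{a-1})$.

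The Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) states that
$$\mathbb P_P(E^c)+\mathbb P_Q(E)\ge\tfrac12\exp\big(-\mathrm{KL}(\mathbb P_P,\mathbb P_Q)\big).$$
Apply the chain rule and let $a\to0$:
$$\liminf_{T\to\infty}\sum_z\frac{\mathbb E_PN_z}{\ell}\,\mathrm{KL}(P_z,Q_z)\ge1.\tag{13}$$

Let $L=\liminf TR_T/\ell$, which we may assume finite. By (1), along a subsequence attaining $L$, the vectors $\mathbb E_PN/\ell$ are bounded off $Z_0$. Pass to a further subsequence on which these coordinates converge.

By (6) and Hoffman's bound, $\mathbb E_PN/\ell$ is within $C/\ell$ of the cone $\{\mu\ge0:B_P\mu=0\}$. The projection of this cone onto the coordinates off $Z_0$ is polyhedral, hence closed. So the limit extends to a vector $\mu$ in the cone.

The divergences in (13) vanish on $Z_0$, so $\mu$ is feasible in (2). Finally, (1) gives $L\ge\langle\Delta,\mu\rangle=\langle r,\mu\rangle\ge K$. ∎

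### D.3 Proof of Theorem 4.3

**Lemma D.1.** Let $\hat\lambda$ be a candidate with support $Z$. Suppose $\hat\theta$ and the rows of $\hat P$ in $Z$ have error at most $3\varepsilon$. Then $\hat\lambda$ is safe. It is good if, in addition,
$$\langle r(\hat\theta,\hat\lambda),\lambda\rangle\ge-\alpha^{1/4}\quad\text{for all }\lambda\in\Lambda(P).\tag{14}$$
If all estimates have error at most $\varepsilon$, then a candidate exists and every candidate is good.

*Proof.* We have $\|B_P\hat\lambda\|\le\gamma+3\varepsilon\le2\gamma$, so $\hat\lambda$ is safe. Under (14), convexity gives, for any optimal flow $\lambda^*$,
$$F_\theta(\hat\lambda)-F^*\le-\langle r(\theta,\hat\lambda),\lambda^*\rangle\le\alpha^{1/4}+\psi\varepsilon.$$
By (7) and (9), the continuous function
$$\lambda\mapsto\langle\Delta,\lambda\rangle+\|\Phi\lambda-y^*\|^2+\|B_P\lambda\|$$
is at most $C\alpha^{1/4}$ at $\hat\lambda$. Its zeros in the simplex are the optimal flows. On each of the finitely many faces that contain no optimal flow, it has a positive minimum. So for large $T$, the set $Z$ contains the support of an optimal flow.

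By (3), (11) and Lemma 3.2, some optimal flow on $Z$ lies within $\psi\gamma\le\sqrt\gamma$ of $\hat\lambda$. Its support is all of $Z$, because $\sqrt\gamma<\alpha$. Thus $\hat\lambda$ is good.

Finally, let all errors be at most $\varepsilon$. A fixed optimal flow, together with $h^*$, is a candidate because $C\varepsilon\le\gamma$. For any candidate and any $\lambda\in\Lambda(P)$, (3) gives
$$\langle r(\hat\theta,\hat\lambda),\lambda\rangle\ge-\gamma+\langle h,B_{\hat P}\lambda\rangle\ge-\gamma-\varepsilon/\alpha,$$
which implies (14). ∎

We also need a perturbation bound. If distributions $v,v'\ll P_z$ both lie within $\varepsilon$ of $P_z$, then for every $q$,
$$\mathrm{KL}(v',q)\ge(1-C\varepsilon)\,\mathrm{KL}(v,q)-C\varepsilon.\tag{15}$$
Indeed, $v'\ge(1-C\varepsilon)v$ entrywise, so the same inequality holds between their cross-entropies against $q$. Their entropies are bounded and differ by at most $C\varepsilon$.

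Call an event *rare* if its probability is $o(\ell^{-k})$ for every $k$, and *negligible* if it is $o(T^{-k})$ for every $k$. Uniform play is $\mathrm{Follow}(u,n)$, so Lemma 2.3 applies to it and has two consequences.

- Let $\mathcal E$ be the event that all Phase 1 estimates exist and have error at most $\varepsilon$. Taking $x=\ell^{1/10}$ shows that $\mathcal E^c$ is rare.
- Take $x=\ell^{3/2}$ in a run of length $\ell^4$. Outside a negligible event, all existing estimates have error at most $\varepsilon$. Moreover, no estimate is missing in Recovery, and no required estimate is missing in Phase 2 if $\hat\lambda$ is safe.

**Step 1: The input to Algorithm 1.** Outside a negligible event, Recovery returns a good candidate by Lemma D.1. Outside another negligible event, passing Phase 2 implies that $\hat\theta$ and the rows of $\hat P$ in $Z$ have error at most $3\varepsilon$. The accepted candidate is then safe.

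If it is not good, (14) fails, so $P\in\widehat{\mathrm{Alt}}$. Passing (5) then requires
$$\sum_zN'_z\mathrm{KL}(\tilde P_z,P_z)\ge(1+\alpha/2)\ell.\tag{16}$$
Generate the transitions of Phase 3 from fresh independent lists. For fixed sizes $n_z$ and types $v_z$, the first $n_z$ entries of the lists have these types with probability at most $\exp(-\sum_zn_z\mathrm{KL}(v_z,P_z))$ (Cover and Thomas 2006, Theorem 11.1.4). Phase 3 lasts at most $\ell^2$ steps, so there are at most $(\ell^2+1)^{S^2A}$ choices. The probability of (16) is thus at most
$$(\ell^2+1)^{S^2A}e^{-(1+\alpha/2)\ell}\le1/T.$$

In summary, the event that Algorithm 1 receives no safe input is negligible. The probability that it receives no good input is at most $2/T$.

**Step 2: The value of (4).** Work on $\mathcal E$. The Phase 1 candidate is good, so $\|\hat r-r\|_\infty\le\psi\sqrt\gamma$. Fix $\xi\in(0,1)$, and let $\mu^0$ be feasible in (2) with cost at most $K+\xi$. Averaging zero-cost flows gives a flow $w$ with support $Z_0$ and $\langle r,w\rangle=0$. Put
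$$\mu=(1+\xi)\mu^0+\xi u+\frac{w}{2\alpha}.$$
We claim that, for large $T$,
$$\sum_z\mu_z\mathrm{KL}(P_z,Q_z)\ge1+\xi\quad\text{for all }Q\in\widehat{\mathrm{Alt}}.\tag{17}$$

Suppose some $Q\in\widehat{\mathrm{Alt}}$ violates (17). The term $w/(2\alpha)$ and Pinsker's inequality give $\|Q_z-P_z\|\le C\sqrt\alpha$ on $Z_0$. The term $\xi u$ bounds every divergence by a constant $C_\xi$. Hence $Q_z(s')\ge c_\xi>0$ whenever $P_z(s')>0$.

Let $Q'\in\mathcal Q$ equal $P$ on $Z_0$ and $Q$ elsewhere. Then $\sum_z\mu^0_z\mathrm{KL}(P_z,Q'_z)<1$, so $Q'\notin\mathrm{Alt}$. Since $Q'$ meets the other conditions in the definition of $\mathrm{Alt}$, we have $\langle r,\cdot\rangle\ge0$ on $\Lambda(Q')$. The Goldman–Tucker theorem gives $h'$ with
$$h'(s)\le r_z+Q'_zh'\quad\text{for every }z=(s,a).$$
Under $Q'$, the uniform policy has expected hitting times at most $C_\xi$. Optional stopping therefore gives $h'(s)-h'(s')\le C_\xi\|r\|_\infty$ for all $s,s'$. After a shift, $\|h'\|_\infty\le C_\xi$.

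For every $\lambda\in\Lambda(Q)$ it follows that
$$\langle\hat r,\lambda\rangle\ge\langle h',B_{Q'}\lambda\rangle-\psi\sqrt\gamma\ge-C_\xi\sqrt\alpha-\psi\sqrt\gamma>-\alpha^{1/4}.$$
This contradicts $Q\in\widehat{\mathrm{Alt}}$ and proves (17).

By (15) and (17), $\mu$ satisfies the last constraint of (4). It satisfies the other two because $\alpha\to0$ and $\|B_{\hat P}\mu\|\le\varepsilon\|\mu\|\le\gamma$. The feasible set is compact, so $\hat\mu$ exists. We have $\|B_P\hat\mu\|\le2\gamma$ and $\langle\hat r,\hat\mu\rangle\le\langle\hat r,\mu\rangle$. Therefore
$$\langle\Delta,\hat\mu\rangle\le\langle r,\mu\rangle+\psi\sqrt\gamma\le(1+\xi)(K+\xi)+\xi\langle r,u\rangle+o(1).\tag{18}$$

**Step 3: Recovery is rare.** On $\mathcal E$, Phase 2 passes outside a negligible event. In Phase 3, Lemma 2.3 with $x=\ell^{1/4}$ gives, outside a rare event,
$$N'_z\ge(1-\psi\gamma)\,\ell\hat\mu_z\ge\alpha\ell/2\quad\text{for all }z.$$
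Hoeffding's inequality and a union bound over sample sizes in $[\alpha\ell/2,\ell^2]$ show that, outside another rare event, every $\tilde P_z$ is within $\varepsilon$ of $P_z$. By (4) and (15), the left side of (5) is then at least
$$\ell\,(1-\psi\gamma)\big((1-C\varepsilon)(1+\alpha)-C\varepsilon/\alpha\big)\ge(1+\alpha/2)\ell.$$
So the test passes.

**Step 4: Summing the costs.** We bound each contribution to (1).

- Phase 1 contributes $O(\sqrt\ell)$.
- The steps before Phase 4 number at most $4\ell^4$. Their contribution on $\mathcal E^c$ is thus $o(1)$, and so is that of Recovery.
- On $\mathcal E$, Phase 2 contributes $O(1)$ by item 3 of Lemma 2.3.
- On $\mathcal E$, the conditional expected contribution of Phase 3 is at most $\ell\langle\Delta,\hat\mu\rangle+\psi\gamma\ell$, by integrating item 1.
- By Step 1 and Theorem 3.3, Phase 4 and the term $T\,\mathbb E[G(\omega_T)]$ together contribute at most $\psi+(2/T)\psi T$ when the input is safe.
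- The remaining event is negligible, and the cost on it is at most $CT^{p+1}$.

With (18), these bounds give
$$\limsup_{T\to\infty}TR_T/\ell\le(1+\xi)(K+\xi)+\xi\langle r,u\rangle.$$
Letting $\xi\to0$ proves the upper bound. It holds on every instance, so Algorithm 2 is consistent, and Theorem 4.2 supplies the matching lower bound. ∎

## Appendix E Proof of Section 5

### E.1 Proof of Theorem 5.1

If $P$ is ergodic, every stationary policy is irreducible and every flow covers all states. So the hypothesis holds.

Fix $z\notin Z_0$ and $q\in\mathcal Q_z$ with $\mathrm{KL}(P_z,q)<\infty$ and $(P_z-q)h^*>\Delta_z$. Let $Q$ be $P$ with row $z$ replaced by $q$. The uniform policy on $Z_0\cup\{z\}$ is irreducible under $Q$, so its flow $\lambda$ has $\lambda_z>0$. By (12), $\langle r,\lambda\rangle<0$, and hence $Q\in\mathrm{Alt}$.

Every feasible $\mu$ in (2) therefore has $\mu_z\ge1/\kappa_z$. Since its cost is $\langle\Delta,\mu\rangle$, we obtain $K\ge\sum_{z\notin Z_0}\Delta_z/\kappa_z$.

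Conversely, for each $z\notin Z_0$, take the flow under $P$ of the uniform policy on $Z_0\cup\{z\}$. Scale it so that its entry at $z$ equals $1/\kappa_z$, which is finite by Pinsker's inequality. The sum $\mu$ of these vectors satisfies $B_P\mu=0$ and has cost $\sum_{z\notin Z_0}\Delta_z/\kappa_z$.

By (12), every $Q\in\mathrm{Alt}$ has a pair $z\notin Z_0$ with $\kappa_z\le\mathrm{KL}(P_z,Q_z)<\infty$. So $\mu$ is feasible in (2), which proves the reverse inequality. ∎
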